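\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\expt{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\eps{\varepsilon}
\def\mc{\mathcal}
\newcommand\bit[1]{\textit{\textbf{#1}}}

\title{On the Lai--Robbins Bound of a Network\\ in Cooperative Multiarmed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often agents that communicate over a graph must select a suboptimal arm in a Gaussian multiarmed bandit (MAB) problem. The answer has the Lai--Robbins form, with the logarithm of the horizon replaced by a logarithmic ball-packing number of the graph, plus the total time the agents need to gather enough samples. We give an algorithm that attains this bound without prior knowledge of the graph, the gaps or the horizon, and we prove a matching lower bound. The constant on the packing term is sharp. With two arms, the whole bound is optimal up to a universal factor for every connected graph, every gap and every horizon.
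\end{abstract}

\section{Introduction}

Agents that face the same uncertain options can share the cost of learning about them. How much they save depends on how quickly observations travel. A sample taken by one agent spares another from exploring only if it arrives before she has to decide.

The MAB problem makes this question quantitative. Lai and Robbins~\cite{LR} showed that a single agent must select an arm with gap $\Delta$ about $(2\sigma^2/\Delta^2)\ln T$ times in $T$ rounds, when rewards are Gaussian with variance $\sigma^2$. Anantharam \emph{et al.}~\cite{AVW} treated several centrally controlled plays per round, and Auer \emph{et al.}~\cite{ACF} proved finite-time bounds for upper confidence bound (UCB) algorithms.

Landgren, Srivastava and Leonard~\cite{LSL} combined UCB with running consensus over a graph. Their main theorem bounds the number of times the group selects a suboptimal arm. Both its coefficient of $\ln T$ and its additive term depend on the spectrum of the graph. Mart\'inez-Rubio \emph{et al.}~\cite{MKR} removed the graph from the coefficient, and Wang \emph{et al.}~\cite{WPA} attained the optimal asymptotic coefficient for Bernoulli rewards by electing a leader. Howson \emph{et al.}~\cite{HFP} transfer any single-agent bound to the group, at an additive cost given by the distances to a leader. Barnea \emph{et al.}~\cite{BLM} use the growth of neighborhoods to obtain individual bounds that do not involve the graph. When messages travel a limited number of hops, independence and covering numbers at that one radius enter the bounds~\cite{KJG,CGM,DP}.

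To our knowledge, the optimal gap-dependent performance on a given graph has remained unknown. The Lai--Robbins bound describes it when the graph is fixed and $T\to\infty$, but not when the network is large. In this paper we treat all graphs, gaps and horizons together. We make three contributions.

First, we introduce two graph measures, a packing number $\Pi$ and a total learning time $W$, and we construct a cooperative estimator adapted to them.

Second, we design the paced cooperative UCB algorithm. For any chosen $\eps\in(0,1/20]$ and $N$ arms, the group selects an arm with gap $\Delta$ at most
\[
(1+20\eps)\frac{2\sigma^2}{\Delta^2}\,\Pi+6(\eps^{-5}+\ln N)\,W
\]
times in expectation. On some graphs this improves the bounds of \cite{LSL,MKR,HFP,BLM} by a power of the number of agents.

Third, we prove that both terms are necessary and that the constant $2$ is sharp. As a consequence, a large network can change the Lai--Robbins constant itself, by a factor that we compute exactly in an example.

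Section~\ref{sec:back} states the problem and defines the graph measures. Section~\ref{sec:est} develops the estimator. Section~\ref{sec:dec} contains the algorithm and the upper and lower bounds. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:fin} discusses what remains open.

\section{Background}\label{sec:back}

This section fixes the model, lists the bounds with which we compare, and defines $\Pi$ and $W$.

\subsection{The Cooperative MAB Problem}

There are $N\ge2$ arms and $M$ agents. The agents are the nodes of a connected undirected graph with distance $d$. In round $t\ge1$ agent $k$ selects an arm $i^k(t)$ and receives the reward $m_{i^k(t)}+\sigma z(k,t)$. The $z(k,t)$ are independent standard Gaussian variables, $\sigma$ is known, and the means $m_i$ are unknown. Fix an optimal arm $i^*$ and let $\Delta_i=m_{i^*}-m_i$.

Let $n_i^k(T)$ count the selections of arm $i$ by agent $k$ in rounds $1,\dots,T$, and let $n_i(T)=\sum_kn_i^k(T)$. The expected group regret is $\sum_i\Delta_i\expt[n_i(T)]$.

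Neighbors exchange messages at the end of each round. The observations that can reach agent $k$ before her selection in round $t$ are therefore indexed by
\[
\mc P_k(t)=\{(j,s):\ 1\le s<t,\ \ s+d(k,j)\le t\}.
\]
A \emph{policy} is any rule under which $i^k(t)$ is a function of the selections and rewards in $\mc P_k(t)$, and possibly of a shared random seed independent of the noise. By the triangle inequality,
\begin{equation}\label{eq:closed}
(j,s)\in\mc P_k(t)\ \Longrightarrow\ \mc P_j(s)\subset\mc P_k(t).
\end{equation}

\subsection{Existing Regret Bounds}

Write $v_i=\sigma^2/\Delta_i^2$. Theorem~2 of~\cite{LSL} bounds $\expt[n_i(T)]$ by
\begin{equation}\label{eq:old}
8\gamma(1+\bar\epsilon_c)\,v_i\ln T+M\epsilon_n+O\big(M\ln(2+\epsilon_n)\big).
\end{equation}
Here $\gamma>1$, $\epsilon_n$ is a spectral quantity of the graph, and $\bar\epsilon_c$ is the average of spectral indices attached to the agents.

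The bound in~\cite{MKR} is of order $v_i\ln(MT)+M\ln M/\sqrt{\ln(1/|\lambda_2|)}$ per arm, where $|\lambda_2|$ is the second largest eigenvalue modulus of the consensus matrix. The reduction in~\cite{HFP} adds $3S_o$ selections per arm to a single-agent bound at horizon $MT$, where $o$ is the leader and $S_o=\sum_kd(o,k)$. For rewards in $[0,1]$, the regret of each agent in~\cite{BLM} is of order at most $\sum_i\ln T/(M\Delta_i)+N^2+N\sqrt{\ln T}$.

\subsection{Two Measures of the Graph}

For real $r\ge0$ let
\[
B_k(r)=\{j:d(k,j)<r\},\quad V_k(r)=\sum_j\big(r-d(k,j)\big)_+ .
\]
For integers $t\ge1$ we have $|\mc P_k(t)|=V_k(t)-1$. The function $V_k$ is continuous, strictly increasing and convex, with $V_k(0)=0$. Define
\[
\tau_k(v)=V_k^{-1}(v),\qquad \beta_k(v)=|B_k(\tau_k(v))| .
\]
Thus $\tau_k(v)$ is essentially the earliest time by which agent $k$ can have seen $v$ samples. It is the radius used by Mettu and Plaxton~\cite{MP} for facility location with opening cost $v$. The \emph{total learning time} is
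\begin{equation}\label{eq:W}
W(T,v)=\sum_{k=1}^M\min\{T,\lceil\tau_k(v)\rceil\}.
\end{equation}
Note that $W(T,v)\ge M$.

A \emph{$T$-packing} is a set $S$ of agents with integer radii $1\le r_k\le T$, $k\in S$, such that the balls $B_k(r_k)$ are pairwise disjoint. The radii need not be equal. The \emph{logarithmic packing number} is
\begin{equation}\label{eq:Pi}
\Pi(T,v)=\max_{T\text{-packings}}\ \sum_{k\in S}\ln\frac{V_k(r_k)}{v}.
\end{equation}
The empty packing is allowed, so $\Pi\ge0$. For a single agent $\Pi=\ln_+(T/v)$, where $\ln_+=\max\{\ln,0\}$.

\section{Cooperative Estimation of Mean Rewards}\label{sec:est}

In this section we construct an upper confidence bound for each agent and arm, and we control its errors in both directions. A parameter $\eps\in(0,1/20]$ is fixed throughout.

\subsection{Cooperative Estimation Algorithm}

Let $\hat n_i^k(t)$ and $\hat s_i^k(t)$ be the number and the sum of the rewards of arm $i$ in $\mc P_k(t)$. When $\hat n_i^k(t)>0$, let $\hat\mu_i^k(t)=\hat s_i^k(t)/\hat n_i^k(t)$.

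In each round every agent issues a record with her label, the round, her arm, her reward and these $2N$ statistics. Each agent forwards each record once, at the first opportunity. In round $t$, agent $k$ thus holds all records in $\mc P_k(t)$. From their arrival times she knows every distance $d(k,j)<t$.

Estimates are formed at each \emph{precision} $u$ in the grid $\mc U=\{(1+\eps)^p:p\in\mathbb Z\}$. Define the weights
\[
a_{kj}(u)=\frac{\big(\tau_k(u)-d(k,j)\big)_+}{u}.
\]
They sum to one over $j$ and are supported on $B_k(\tau_k(u))$. For $t>\tau_k(u)$ let
\begin{align*}
\bar n_i^k(u,t)&=\min_{j\in B_k(\tau_k(u))}\hat n_i^j\big(t-d(k,j)\big),\\
\nu_k(u,t)&=2(1+\eps)^2\,u\,\Big(1+\ln\frac{t\,\beta_k(u)}{u}\Big).
\end{align*}
The logarithm is positive, because $u\le\tau_k(u)\beta_k(u)$.

Call $u$ \emph{admissible} for $(i,k,t)$ if $t>\tau_k(u)$ and $\bar n_i^k(u,t)\ge\nu_k(u,t)$. For admissible $u$, agent $k$ forms the local average
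\[
\bar\mu_i^k(u,t)=\sum_{j\in B_k(\tau_k(u))}a_{kj}(u)\,\hat\mu_i^j\big(t-d(k,j)\big).
\]
Her upper confidence bound is
\begin{equation}\label{eq:Q}
Q_i^k(t)=\inf_{u\in\mc U\text{ admissible}}\Big\{\bar\mu_i^k(u,t)+\frac{\sigma}{\sqrt u}\Big\},
\end{equation}
with $\inf\emptyset=+\infty$. It can be computed from the records she holds.

Confidence levels that depend on the ratio of time to sample size go back to Lai~\cite{Lai}; see also~\cite{AB}. The local average prevents a single agent with an unusually high estimate from prolonging the exploration of her whole neighborhood.

\subsection{Analysis of the Cooperative Estimation Algorithm}

We start with the geometric facts that we need.

\begin{proposition}[\bit{Learning times}]\label{prop:geo}
For all agents $j,k$ and all $v>0$, the following hold.
\begin{enumerate}
\item[(i)] $\tau_k$ is concave, $\tau_k(av)\le a\tau_k(v)$ for $a\ge1$, and
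\[
v-v'\le\beta_k(v)\big(\tau_k(v)-\tau_k(v')\big)\quad\text{for }0\le v'\le v.
\]
\item[(ii)] $|\tau_k(v)-\tau_j(v)|\le d(k,j)$.
\item[(iii)] Every $T$-packing satisfies
\[
\sum_{k\in S}\min\{V_k(r_k),v\}\le W(T,v).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The function $V_k$ is convex and increasing, vanishes at $0$, and has left derivative $|B_k(r)|$ at $r$. This gives (i).

The triangle inequality gives $V_j(r+d(k,j))\ge V_k(r)$. Hence $\tau_j(v)\le\tau_k(v)+d(k,j)$, and (ii) follows by symmetry.

For (iii), let $\rho=\min\{r_k,\tau_k(v)\}$, so that $\min\{V_k(r_k),v\}=\sum_j(\rho-d(k,j))_+$. The $j$-th term vanishes outside $B_k(r_k)$, and by (ii) it is at most $\min\{T,\tau_j(v)\}$. Sum over the disjoint balls.
\end{proof}

For an arm $i$, an agent $j$ and $x>0$, define
\[
Z_{ij}^{\pm}(x)=\sup_{t\ge1}\Big\{\pm\big(\hat s_i^j(t)-m_i\hat n_i^j(t)\big)-\frac x2\,\hat n_i^j(t)\Big\}.
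\]
These variables are nonnegative, since $\mc P_j(1)$ is empty.

\begin{proposition}[\bit{Uniform error of the local sums}]\label{prop:ville}
Under any policy, $\prob(Z_{ij}^{\pm}(x)>z)\le e^{-xz/\sigma^2}$ for all $z\ge0$. Consequently,
\[
\expt[Z_{ij}^\pm(x)]\le\frac{\sigma^2}{x},\qquad
\expt\Big[\exp\frac{xZ_{ij}^\pm(x)}{(1+\eps)\sigma^2}\Big]\le\frac{1+\eps}{\eps}.
\]
\end{proposition}

\begin{proof}
List the sets $\mc P_j(t)\setminus\mc P_j(t-1)$, $t\ge2$, one after another, each in order of increasing round. Every $\mc P_j(t)$ is an initial segment of this list. By~\eqref{eq:closed}, each pair $(l,s)$ comes after all of $\mc P_l(s)$. Therefore $i^l(s)$ is determined by the seed and the noise variables that precede $(l,s)$ in the list, and $z(l,s)$ is independent of these.

Along the list, let $n$ count the selections of arm $i$, and let $Y$ be the sum of their centered rewards. Then $\exp\big(x(\pm Y-xn/2)/\sigma^2\big)$ is a nonnegative martingale with mean one. Ville's maximal inequality gives the tail bound. The moment bounds follow by comparison with an exponential variable.
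\end{proof}

\begin{theorem}[\bit{Deviations of the confidence bound}]\label{thm:dev}
Fix a policy, an arm $i$, an agent $k$ and $\eta>0$.
\begin{enumerate}
\item[(i)] Let $\zeta=\sup\{t:Q_i^k(t)<m_i-\eta\}$, with $\sup\emptyset=0$. Then
\[
\expt[\zeta]\le5\eps^{-3}\,\tau_k(\sigma^2/\eta^2).
\]
\item[(ii)] If $u\in\mc U$, $t>\tau_k(u)$ and $Q_i^k(t)\ge m_i+\sigma/\sqrt u+2\eta$, then
\[
\bar n_i^k(u,t)\le\nu_k(u,t)+\frac1\eta\sum_ja_{kj}(u)Z_{ij}^+(2\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $y=\sigma^2/\eta^2$ and fix $t\ge1$. For $u\in\mc U$ put
\[
x_u=\frac{\sigma}{\sqrt u}+\eta,\qquad \bar Z_u=\sum_ja_{kj}(u)Z_{ij}^-(x_u).
\]
Suppose that $\zeta\ge t$. Then in some round $t'\ge t$ an admissible $u$ satisfies $m_i-\bar\mu_i^k(u,t')>x_u$. Each mean in this average uses at least $\nu_k(u,t')$ samples, so
\[
x_u<\frac{x_u}2+\frac{\bar Z_u}{\nu_k(u,t')}.
\]
We have $x_u^2/\sigma^2\ge1/u+1/y$ and $\nu_k(u,t')\ge2(1+\eps)^2u$. It follows that
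\[
\frac{x_u\bar Z_u}{\sigma^2}>\frac{\nu_k(u,t')\,x_u^2}{2\sigma^2}
\ge(1+\eps)^2\Big(\ln\frac{t\beta_k(u)}u+\frac uy\Big).
\]
The two ends of this chain do not involve $t'$. By Jensen's inequality, $\bar Z_u$ obeys the exponential moment bound of Proposition~\ref{prop:ville}. Markov's inequality and a union bound over $u$ now give
\[
\prob(\zeta\ge t)\le\frac2\eps\sum_{u\in\mc U}\Big(\frac{u\,e^{-u/y}}{t\,\beta_k(u)}\Big)^{1+\eps}
\le\frac2\eps\Big(\frac Ht\Big)^{1+\eps},
\]
where $H=\sum_{u\in\mc U}ue^{-u/y}/\beta_k(u)$.

Proposition~\ref{prop:geo}(i) shows that
\[
\frac u{\beta_k(u)}\le\frac2\eps\Big(\tau_k(u)-\tau_k\Big(\frac u{1+\eps}\Big)\Big).
\]
Integrating by parts and applying Jensen's inequality to the concave function $\tau_k$, we obtain
\begin{align*}
H&\le\frac2\eps\int_0^\infty e^{-z/y}\,d\tau_k(z)\\
&=\frac2\eps\int_0^\infty\tau_k(z)\frac{e^{-z/y}}y\,dz\le\frac2\eps\,\tau_k(y).
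\end{align*}
Thus $\prob(\zeta\ge t)\le(h/t)^{1+\eps}$ with $h=4\tau_k(y)/\eps^2$. Therefore
\[
\expt[\zeta]\le\int_0^\infty\min\{1,(h/t)^{1+\eps}\}\,dt=\frac{1+\eps}{\eps}\,h,
\]
which proves (i).

For (ii), if $u$ is not admissible then $\bar n_i^k(u,t)<\nu_k(u,t)$. If $u$ is admissible, then~\eqref{eq:Q} gives
\[
2\eta\le\bar\mu_i^k(u,t)-m_i\le\eta+\frac{\sum_ja_{kj}(u)Z_{ij}^+(2\eta)}{\bar n_i^k(u,t)}.
\]
Rearranging completes the proof.
\end{proof}

\section{Cooperative Decision-Making}\label{sec:dec}

If every agent always selects her highest confidence bound, many agents may make up the same shortage of samples at once, before any of them hears from the others. We limit this duplication by inserting pauses. During a pause an agent repeats her own earlier choices, in proportions that raise her count of each arm by only a factor of about $1+\eps$. She does not need to know which arm is safe.

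\subsection{Paced Cooperative UCB Algorithm}

Each selection is either an \emph{index selection} or a \emph{replay}. Define the checkpoints and the pause lengths by
\[
\mc C=\{\lceil(1+\eps)^p\rceil:p=0,1,\dots\},\quad
w(t,c)=\frac{\eps^3}{8N}\,t^{1-\eps}c^{\eps}.
\]
Geometrically spaced counts are also used in the UCB2 algorithm of~\cite{ACF}. Let $c_i^k(t)$ be the number of index selections of arm $i$ by agent $k$ before round $t$. In round $t$, agent $k$ acts as follows, resolving ties in favor of the smallest label.
\begin{enumerate}
\item[1)] She finds an arm $i$ that maximizes $Q_i^k(t)$, and sets $c=c_i^k(t)$.
\item[2)] If $c\in\mc C$ and her $c$-th index selection of $i$ occurred in a round $s\ge t-w(t,c)$, she pauses. That is, she replays an arm $l$ that she has so far replayed fewer than $\eps\,c_l^k(t)$ times.
\item[3)] Otherwise she makes an index selection of $i$.
\end{enumerate}
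The only inputs are $N$, $\sigma$ and $\eps$.

We check that the arm $l$ in step 2 always exists. Since $w$ increases in $t$, each pair $(i,c)$ causes at most $w(t,c)$ paused rounds up to and including round $t$. Moreover,
\[
\sum_{c\in\mc C,\ c\le t}\Big(\frac ct\Big)^\eps\le\frac{2^\eps}{1-(1+\eps)^{-\eps}}\le\frac4{\eps^2}.
\]
So at most $\eps t/2$ of the first $t$ rounds are paused. If round $t$ is paused, it is preceded by fewer than $\eps t/2$ replays and by more than $t/2$ index selections. The number of earlier replays is then less than $\eps\sum_lc_l^k(t)$, and a suitable $l$ exists.

The replay rule also guarantees that
\begin{equation}\label{eq:replay}
n_i^k(T)\le(1+\eps)\,c_i^k(T+1)+1 .
\end{equation}

\subsection{Regret Analysis of the Paced Cooperative UCB Algorithm}

The next theorem is our replacement for~\eqref{eq:old}.

\begin{theorem}[\bit{Regret of paced cooperative UCB}]\label{thm:upper}
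For every connected graph, every vector of means, every suboptimal arm $i$ and every $T\ge1$, the paced cooperative UCB algorithm satisfies
\begin{multline*}
\sum_{k=1}^M\expt[n_i^k(T)]\le(1+20\eps)\frac{2\sigma^2}{\Delta_i^2}\,\Pi\Big(T,\frac{\sigma^2}{\Delta_i^2}\Big)\\
+6\big(\eps^{-5}+\ln N\big)\,W\Big(T,\frac{\sigma^2}{\Delta_i^2}\Big).
\end{multline*}
\end{theorem}

\begin{proof}
Write $v=v_i$, $\Pi=\Pi(T,v)$, $W=W(T,v)$ and $\eta=\eps\Delta_i$. Let $u$ be the smallest element of $\mc U$ with $\sigma/\sqrt u\le\Delta_i-3\eta$. Then
\begin{equation}\label{eq:u}
v\le u\le\frac{(1+\eps)\,v}{(1-3\eps)^2}\le2v .
\end{equation}
In particular $\tau_k(u)\le2\tau_k(v)$ and $W(T,u)\le2W$.

Let $\zeta_k$ be the variable of Theorem~\ref{thm:dev}(i) for arm $i^*$ and agent $k$. Since $\sigma^2/\eta^2=v/\eps^2$, we have $\expt[\zeta_k]\le5\eps^{-5}\tau_k(v)$.

Let $c_k$ be the largest checkpoint strictly below $c_i^k(T+1)$, or $0$ if there is none. The next checkpoint is at most $(1+\eps)c_k+1$. Hence~\eqref{eq:replay} gives
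\begin{equation}\label{eq:nc}
n_i^k(T)\le(1+\eps)^2c_k+3 .
\end{equation}
Call agent $k$ \emph{heavy} if $c_k\ge\zeta_k+16\lceil\tau_k(v)\rceil/\eps$, and \emph{light} otherwise.

\emph{Step 1: light agents.} We use~\eqref{eq:nc}, the bound $n_i^k(T)\le T$, and $\expt[\min\{T,Y\}]\le\min\{T,\expt[Y]\}$. These yield
\begin{equation}\label{eq:light}
\expt\Big[\sum_{k\text{ light}}n_i^k(T)\Big]\le\Big(\frac{5.6}{\eps^5}+\frac{18}\eps+3\Big)W .
\end{equation}

\emph{Step 2: a ball for each heavy agent.} Let $k$ be heavy, and let $t_k\le T$ be the round of her $(c_k+1)$-th index selection of $i$. Then $t_k>c_k\ge\max\{\zeta_k,\tau_k(u)\}$, so
\[
Q_i^k(t_k)\ge Q_{i^*}^k(t_k)\ge m_{i^*}-\eta\ge m_i+\frac\sigma{\sqrt u}+2\eta .
\]
With $Z_j=Z_{ij}^+(2\eta)$, Theorem~\ref{thm:dev}(ii) gives
\begin{equation}\label{eq:seen}
\bar n_i^k(u,t_k)\le\nu_k(u,t_k)+\frac1\eta\sum_ja_{kj}(u)Z_j .
\end{equation}

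Define
\[
b_k=\lfloor(1-\eps)c_k\rfloor,\qquad
r_k=\Big\lfloor\frac{w(t_k,c_k)+\eps c_k}4\Big\rfloor .
\]
Because $\eps c_k\ge16\lceil\tau_k(v)\rceil$ and $c_k<t_k\le T$, we have
\begin{equation}\label{eq:r}
2\tau_k(u)\le r_k\le T,\qquad r_k\ge w(t_k,c_k)/8 .
\end{equation}
Round $t_k$ was not paused, so the $c_k$-th index selection of $i$ came before time $t_k-w(t_k,c_k)$. The first $b_k$ of them came at least $\eps c_k$ rounds earlier still. Thus agent $k$ selected arm $i$ at least $b_k$ times in rounds $s\le t_k-4r_k$. We call her selections of $i$ in these rounds \emph{early}.

\emph{Step 3: extracting a packing.} We use a greedy argument of Vitali type, ordered by time instead of radius. Among the remaining heavy agents, put into $S$ one agent $k$ with the largest value of $t_k-3r_k$. Assign to $k$ every remaining heavy agent $l$ whose ball $B_l(r_l)$ meets $B_k(r_k)$, including $k$ itself. Remove these agents and repeat. The result is a random $T$-packing $(r_k)_{k\in S}$.

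Suppose that $l$ is assigned to $k$, that $(l,s)$ is an early selection, and that $j\in B_k(\tau_k(u))$. Then $d(l,k)<r_l+r_k$, and $2d(k,j)<r_k$ by~\eqref{eq:r}. Therefore
\begin{align*}
s+d(l,j)+d(k,j)&\le t_l-4r_l+d(l,k)+2d(k,j)\\
&<t_l-3r_l+3r_k\le t_k .
\end{align*}
This shows that $(l,s)\in\mc P_j(t_k-d(k,j))$. Hence every count in the minimum defining $\bar n_i^k(u,t_k)$ includes all early selections of all agents assigned to $k$. By~\eqref{eq:seen},
\begin{equation}\label{eq:cover}
\sum_{l\text{ heavy}}b_l\le\sum_{k\in S}\nu_k(u,t_k)+\frac1\eta\sum_{k\in S}\sum_ja_{kj}(u)Z_j .
\end{equation}

\emph{Step 4: the first sum in~\eqref{eq:cover}.} For $k\in S$ put $X_k=t_k\beta_k(u)/u$. Then $X_k\ge t_k/\tau_k(u)\ge t_k/c_k$, and so
\[
w(t_k,c_k)\ge\frac{\eps^3}{8N}\,t_kX_k^{-\eps}.
\]
By~\eqref{eq:r}, each agent in $B_k(\tau_k(u))$ contributes at least $r_k/2$ to $V_k(r_k)$. Consequently
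\[
\frac{V_k(r_k)}v\ge\frac{r_k\beta_k(u)}{2u}\ge\frac{\eps^3}{128N}\,X_k^{1-\eps}.
\]
With $\Lambda=\ln(128eN/\eps^3)$, this gives
\[
1+\ln X_k\le\frac{\ln(V_k(r_k)/v)+\Lambda}{1-\eps}.
\]
Since $V_k(r_k)\ge u$ for $k\in S$, Proposition~\ref{prop:geo}(iii) gives $u|S|\le W(T,u)\le2W$. By the definition of $\Pi$, on every sample path
\begin{equation}\label{eq:first}
\sum_{k\in S}\nu_k(u,t_k)\le\frac{2(1+\eps)^2}{1-\eps}\big(u\Pi+2\Lambda W\big).
\end{equation}

\emph{Step 5: the second sum in~\eqref{eq:cover}.} The weights of distinct agents $k\in S$ have disjoint supports. By Proposition~\ref{prop:geo}(ii) and~\eqref{eq:r}, they satisfy $u\,a_{kj}(u)\le\min\{T,\tau_j(u)\}$. The second term of~\eqref{eq:cover} is therefore at most
\[
\frac1{\eta u}\sum_{j=1}^M\min\{T,\tau_j(u)\}\,Z_j .
\]
This expression does not involve the random set $S$. Proposition~\ref{prop:ville} gives $\expt[Z_j]\le\sigma^2/(2\eta)$, so its expectation is at most
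\begin{equation}\label{eq:second}
\frac{2W\sigma^2}{2\eta^2u}\le\frac W{\eps^2}.
\end{equation}

\emph{Step 6: collecting terms.} Let $g=(1+\eps)^2/(1-\eps)\le1.17$. By~\eqref{eq:nc}, a heavy agent has $n_i^k(T)\le g\,b_k+5$. Combining~\eqref{eq:cover}, \eqref{eq:first}, \eqref{eq:second} and $M\le W$, we get
\[
\expt\Big[\sum_{k\text{ heavy}}n_i^k(T)\Big]\le2g^2u\Pi+\Big(4g^2\Lambda+\frac g{\eps^2}+5\Big)W .
\]
By~\eqref{eq:u},
\[
\frac{g^2u}v\le\frac{(1+\eps)^5}{(1-\eps)^2(1-3\eps)^2}\le1+20\eps .
\]
The last inequality holds because the middle expression is convex in $\eps$, equals $1$ at $0$, and is below $2$ at $1/20$.

After adding~\eqref{eq:light}, the coefficient of $W$ is at most
\[
\frac{5.6}{\eps^5}+\frac{1.17}{\eps^2}+\frac{18}\eps+8+5.5\ln\frac{348N}{\eps^3}.
\]
For $\eps\le1/20$ this is less than $6(\eps^{-5}+\ln N)$.
\end{proof}

\begin{remark}[\bit{Additive forms of the bound}]\label{rem:add}
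For any agent $o$,
\[
v\Pi\le v\ln_+(MT/v)+S_o,\qquad W\le v+M+2S_o .
\]
Indeed, at most one ball of a packing contains $o$, and it has $V_k(r_k)\le MT$. In every other ball $r_k-d(k,j)\le d(o,j)$, and $v\ln(V/v)\le V$. The second inequality follows from $M\tau_o(v)-S_o\le v$ and Proposition~\ref{prop:geo}(ii). Theorem~\ref{thm:upper} thus contains a bound of the form in~\cite{HFP}, up to the factor multiplying $W$. On a fixed graph, the coefficient $8\gamma(1+\bar\epsilon_c)$ in~\eqref{eq:old} becomes $2(1+20\eps)$.

On every connected graph we also have
\[
v\Pi\le\max\{v\ln_+(MT/v),\,M\sqrt v\}
\]
and $W\le2v+M(1+\sqrt{2v})$. For the first, a ball with $b<M$ agents has $r_k\le b$, so it contributes at most $v\ln(b^2/v)\le b\sqrt v$. The second follows from $V_k(r)\ge r\min\{r,M\}/2$. For the group regret, this removes the term $\sqrt{\ln T}$ of~\cite{BLM}. \hfill$\square$
\end{remark}

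\subsection{A Matching Lower Bound}

The lower bound applies to every policy, including policies that know the graph and the horizon and send messages of any size. We use the Bretagnolle--Huber inequality~\cite[Theorem~14.2]{LS}: for probability measures $P,P'$ and any event $E$,
\begin{equation}\label{eq:BH}
P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')} .
\end{equation}
Its use for a single agent is standard~\cite[Chapter~16]{LS}. We apply it separately within each ball of a packing.

\begin{theorem}[\bit{Lower bound on every graph}]\label{thm:lower}
Fix a connected graph, a horizon $T$, a policy, a vector of means $m$ with a suboptimal arm $i$, and $\kappa\in(0,1]$. Obtain $m'$ from $m$ by raising $m_i$ to $m_{i^*}+\kappa\Delta_i$. Let
\[
A=\expt_m[n_i(T)],\qquad A'=\expt_{m'}[MT-n_i(T)],
\]
so that both count suboptimal selections. Write $v=v_i$, $\Pi=\Pi(T,v)$ and $W=W(T,v)$.
\begin{enumerate}
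\item[(i)] We have $A+A'\ge(v\Pi+W)/33$.
\item[(ii)] If $A+A'\le K(v\Pi+W)$ for some $K\ge1$, then
\[
A\ge(1-3\kappa)\frac{2\sigma^2}{\Delta_i^2}\,\Pi-2\Big(1+\ln\frac K\kappa\Big)W .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
One reward of arm $i$ has divergence $I=(1+\kappa)^2/(2v)\le2/v$ between $m$ and $m'$. Call a finite set $R$ of agent--round pairs \emph{closed} if $(j,s)\in R$ implies $\mc P_j(s)\subset R$. Reveal the seed and then the observations in a closed set $R$, in order of round. Each selection is determined by what was revealed before it. By the chain rule, the divergence between the two laws of these data is $I\,A(R)$, where $A(R)$ is the expected number of selections of $i$ in $R$ under $m$.

We first bound $W$. Suppose that $t=1$ or $t\le\tau_k(v)$. Then the closed set $\mc P_k(t)$ has at most $v$ elements, and~\eqref{eq:BH} gives
\[
\prob_m(i^k(t)=i)+\prob_{m'}(i^k(t)\ne i)\ge e^{-2}/2 .
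\]
Agent $k$ has at least $\frac12\min\{T,\lceil\tau_k(v)\rceil\}$ such rounds $t\le T$. Summing over rounds and agents,
\begin{equation}\label{eq:lbW}
A+A'\ge W/(4e^2)\ge W/30 .
\end{equation}

Next, take a $T$-packing that attains $\Pi$ and has $V_k(r_k)>v$ for all $k\in S$. By Proposition~\ref{prop:geo}(iii), $v|S|\le W$. For $k\in S$ let
\[
R_k=\{(j,s):\ s\ge1,\ s+d(k,j)\le r_k\}.
\]
These sets are closed and pairwise disjoint, they involve only rounds up to $T$, and $|R_k|=V_k(r_k)$.

Let $A_k=A(R_k)$, and let $A_k'$ be the expected number of selections of arms other than $i$ in $R_k$ under $m'$. Apply~\eqref{eq:BH} to each event $\{i^j(s)=i\}$ with $(j,s)\in R_k$, and add the results:
\[
A_k+A_k'\ge\tfrac12V_k(r_k)\,e^{-IA_k}.
\]
For $\theta\in(0,1]$ and $z>0$ we have $\ln(2z)\le\theta z+\ln(1/\theta)$. Taking logarithms therefore gives
\[
\ln\frac{V_k(r_k)}v\le IA_k+\theta\,\frac{A_k+A_k'}v+\ln\frac1\theta .
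\]
Summing over $S$ and multiplying by $v$, we obtain
\begin{equation}\label{eq:lbPi}
v\Pi\le\frac{(1+\kappa)^2}2A+\theta(A+A')+W\ln\frac1\theta .
\end{equation}

With $\theta=1$ this gives $v\Pi\le3(A+A')$, which together with~\eqref{eq:lbW} proves (i). With $\theta=\kappa/K$ and the hypothesis of (ii), it gives
\[
\frac{(1+\kappa)^2}2A\ge(1-\kappa)\,v\Pi-\Big(\kappa+\ln\frac K\kappa\Big)W .
\]
Since $(1-\kappa)/(1+\kappa)^2\ge1-3\kappa$, statement (ii) follows.
\end{proof}

\begin{remark}[\bit{Optimality}]\label{rem:opt}
Let $\Phi(v)=v\Pi(T,v)+W(T,v)$.

For $N=2$ and $\kappa=1$, both instances in Theorem~\ref{thm:lower} have the same gap $\Delta$. Every policy thus makes at least $\Phi(\sigma^2/\Delta^2)/66$ suboptimal selections in expectation on some instance with gap $\Delta$, even if it knows $\Delta$, $T$ and the graph. Theorem~\ref{thm:upper} with $\eps=1/20$ matches this up to a universal factor.

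For any $N$, suppose that a policy satisfies $\expt[n_l(T)]\le C\,\Phi(v_l)$ on all instances and for all suboptimal arms $l$, with some $C\ge1$. Then the hypothesis of (ii) holds with $K=2NC/\kappa^2$. So no such policy improves the constant $2$ on the packing term, on any instance.

To verify the hypothesis, note that all gaps of $m'$ are at least $\kappa\Delta_i$. For $v\le v'\le v/\kappa^2$, Proposition~\ref{prop:geo}(i) gives $\Phi(v')\le\lceil\kappa^{-2}\rceil\Phi(v)$. For $v'\le v$ we have
\[
v'\ln\frac V{v'}\le v\ln\Big(1+\frac Vv\Big)\le v\ln_+\frac Vv+\min\{V,v\},
\]
so Proposition~\ref{prop:geo}(iii) gives $\Phi(v')\le2\Phi(v)$. \hfill$\square$
\end{remark}

\begin{remark}[\bit{Learning time as a centrality}]
Landgren \emph{et al.}~\cite{LSL} proposed a spectral explore-exploit centrality. Here the corresponding role is played by $1/\tau_k(v)$, which interpolates between two classical measures. For $1<v\le3$ and $M\ge2$,
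\[
\tau_k(v)=1+\frac{v-1}{1+\deg(k)},
\]
which ranks agents by degree. For large $v$, $\tau_k(v)=(v+S_k)/M$, which ranks them by closeness. \hfill$\square$
\end{remark}

\section{Illustrations}\label{sec:ex}

We evaluate the bounds analytically on two families of graphs, with $N=2$, $\sigma$ of order one, and $v=\sigma^2/\Delta^2$. The comparisons concern the guarantees quoted in Section~\ref{sec:back}, not the actual performance of the earlier algorithms. The regret bound of~\cite{BLM} is converted to a number of selections by summing over agents and dividing by $\Delta$.

\begin{example}[\bit{Regret on a torus}]
Consider the torus of fixed dimension $q$ with $M$ agents. Let $1\le v\le M^{1+1/q}$ and $T\ge qM^{1/q}$. We have $V_k(r)\asymp r^{q+1}$ for $1\le r=O(M^{1/q})$, so $W\asymp Mv^{1/(q+1)}$.

A ball with $b<M$ agents has $V=O(b^{1+1/q})$. Since $\ln z\le2z^{q/(q+1)}$, it contributes $O(b\,v^{1/(q+1)})$ to $v\Pi$. A single ball of radius $T$ has $MT/2\le V\le MT$. The optimal number of suboptimal selections is therefore of order
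\[
v\ln(MT/v)+Mv^{1/(q+1)} .
\]
For $q=2$, $v=M$ and $T$ polynomial in $M$, this is $M^{4/3}$. The bounds in~\cite{LSL,MKR,HFP,BLM} are all of order at least $M^{3/2}$.
\end{example}

\begin{example}[\bit{A network that changes the constant}]
Fix an integer $J\ge2$ and a real $\alpha\ge1$, and let $D\to\infty$. Take $J$ cliques of $D^2$ agents. Join one vertex of each clique to a common hub by its own path of $D$ edges. Let $v=D^2$ and $T=\lceil D^\alpha\rceil$.

Clique agents have $\tau_k(v)\le2$, and the $O(D)$ other agents have $\tau_k(v)\le D+2$. Thus $W=O(v)$. We claim that
\[
\Pi=\max\{\alpha,J\}\ln D+O(1).
\]
For the lower bound, use either one ball of radius $T$ centered in a clique, or the $J$ balls of radius $D$ centered at the vertices where the paths meet the cliques.

For the upper bound, a packing with one ball has value at most $\ln(MT/v)=\alpha\ln D+O(1)$. In a packing with more balls, every radius is at most the diameter $2D+2$. Balls of radius one contribute nothing positive. Any other ball either contains a whole clique or lies within the paths. There are at most $J$ balls of the first kind, each contributing at most $\ln D+O(1)$. The values of $V$ for those of the second kind sum to $O(D^2)$, so together they contribute $O(1)$. This proves the claim.

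Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, letting $\eps$ and $\kappa$ tend to zero slowly. Among policies as in Remark~\ref{rem:opt} with $C=D^{o(1)}$, the optimal number of selections is
\[
(1+o(1))\,\max\Big\{1,\frac J\alpha\Big\}\,\frac{2\sigma^2}{\Delta^2}\ln T .
\]
On the complete graph with the same agents, the same theorems give the factor $1$ in place of $\max\{1,J/\alpha\}$.

For $\alpha<J$, each clique pays for its own exploration while it is isolated, and this cost exceeds the centralized one. For $\alpha\ge J$, the group would have needed those samples anyway, and the network costs nothing to first order. The optimum is of order $M\ln M$ here, while the bounds in~\cite{LSL,MKR,HFP,BLM} are of order at least $M^{3/2}$.
\end{example}

\section{Final Remarks}\label{sec:fin}

We have shown that the cost of cooperative exploration on a graph is governed by the packing number~\eqref{eq:Pi} and the total learning time~\eqref{eq:W}. One algorithm attains the resulting bound for all graphs, gaps and horizons, with a constant on the packing term arbitrarily close to the optimal one. The three theorems use only that $d$ is an integer-valued metric, so they also cover links with unequal symmetric delays.

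Several questions remain. We have not optimized the coefficient of $W$, which is large. Its dependence on $N$ is also unresolved, since $A'$ in Theorem~\ref{thm:lower} counts $N-1$ arms together. Our upper bound concerns the group, and it does not say how the packing term is shared among the agents. Finally, our messages carry $O(MN)$ numbers, whereas running consensus needs only $2N$. We do not know whether messages of that size suffice to attain the same bound.

\end{document}
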